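# The list edge colouring conjecture for nearly bipartite multigraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A loopless multigraph $G$ is *nearly bipartite* if $G-u$ is bipartite for some vertex $u$. We prove the list edge colouring conjecture for these multigraphs: if $G$ can be edge coloured with $k$ colours, then it can be edge coloured from arbitrary lists of size $k$. For the edges at $u$, lists of size $\deg(u)$ suffice, and the colouring can be found in polynomial time. This extends Galvin's theorem on bipartite multigraphs to a class in which the chromatic index may exceed the maximum degree. It also removes the restriction $\deg(u)\le 6$ from a theorem of Plantholt and Tipnis from 1999.

The proof rests on a version of the kernel lemma that requires kernels only for vertex sets meeting at most one of several given cliques. The next colour to be used, and the clique that may use it, are read off from a vertex of a polytope that changes as the colouring proceeds. As an application we obtain a list version of the integer decomposition property for the $b$-matching polytopes of nearly bipartite multigraphs.

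**Keywords:** list edge colouring, nearly bipartite graph, kernel, iterated rounding, integer decomposition.

## 1 Introduction

This paper concerns the following colouring problem. Every edge of a multigraph $G$ has its own list of $k$ colours, and we must select a colour from each list so that edges with a common end get different colours. The least $k$ for which this can always be done is the *list chromatic index* $\chi'_\ell(G)$. Taking equal lists shows that $\chi'_\ell(G)$ is at least the chromatic index $\chi'(G)$. The *list edge colouring conjecture* (see [9]) asserts that the two numbers are equal. Galvin [6] proved this for bipartite multigraphs, and Kahn [10] proved that it holds asymptotically for all multigraphs. Throughout, multigraphs are finite and have no loops.

We consider *nearly bipartite* multigraphs, those with a vertex $u$ for which $G-u$ is bipartite. Eggan and Plantholt [4] and Reed [15] showed that such a multigraph satisfies $\chi'(G)=\lceil\chi'_f(G)\rceil$, where $\chi'_f$ is the fractional chromatic index. Gijswijt [7] derived this from an integer decomposition theorem for nearly totally unimodular matrices. His proof divides the colours into two kinds. Let $V_1,V_2$ be the sides of $G-u$, and define

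$$
F_1:=\{\text{edges between } u \text{ and } V_2\},\qquad F_2:=\{\text{edges between } u \text{ and } V_1\}. \tag{1}
$$

Every colour class avoids $F_1$ or $F_2$, and hence lies in one of the bipartite multigraphs $G-F_1$ and $G-F_2$. When the edges have different lists, the difficulty is to decide which kind each colour should be.

The closest earlier work on this question is that of Plantholt and Tipnis [14], who built on Slivnik's version [17] of Galvin's proof. They obtained a list analogue of Vizing's bound for nearly bipartite multigraphs. They also proved the conjecture when $\deg(u)\le 6$, and when the underlying simple graph is bipartite plus one edge. Two further nearly bipartite cases are known: cycles with multiple edges, by Woodall [18], and $K_{1,1,n}$ with multiple edges, which is part of the theorem of Peterson and Woodall [13] on line-perfect multigraphs (see also [8]). We prove that

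$$
\chi'_\ell(G)=\chi'(G)\quad\text{for every nearly bipartite multigraph } G, \tag{2}
$$

with no restriction on degrees or multiplicities.

In Section 2 we extend the kernel lemma of Bondy, Boppana and Siegel (see [1]). Colours are first assigned to kinds fractionally. We show that some colour can always be given a definite kind without loss, and we use that colour next. The counting behind this step comes from iterated rounding [2, 11, 12]; what we add is its combination with kernels. In Section 3 we apply the result to Galvin's orientation and prove a stronger form of (2), in which the edges at $u$ need only $\deg(u)$ colours. Section 4 contains applications to fractional colouring, to $b$-matchings, and to multigraphs with many non-bipartite blocks.

## 2 Kernels and rounding

We write $[t]$ for $\{1,\ldots,t\}$. Let $C$ be a finite set of colours, let $t\ge 1$, and let $K_1,\ldots,K_t$ be pairwise disjoint finite sets with union $K$. Suppose that each $v\in K$ has a list $L(v)\subseteq C$ and a demand $h(v)\in\mathbb{Z}$. Define the polytope $Q$ to be the set of nonnegative $x\in\mathbb{R}^{C\times[t]}$ satisfying

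$$
\sum_{j=1}^t x(c,j)=1\qquad\text{for } c\in C, \tag{3}
$$

$$
\sum_{c\in L(v)}x(c,j)\ge h(v)\qquad\text{for } j\in[t],\ v\in K_j. \tag{4}
$$

We think of $x(c,j)$ as the share of colour $c$ that is reserved for $K_j$. We will need one property of this polytope.

**Proposition 1.** *Suppose that $C\neq\emptyset$ and that every nonempty $K_j$ contains an element $v_j$ with $h(v_j)\ge|K_j|$. Then every vertex of $Q$ has an entry equal to $1$.*

*Proof.* Let $x$ be a vertex of $Q$, let $S$ be its support, and put $n:=|C|$. Restrict the coefficient vectors of (3) and (4) to the coordinates in $S$. This gives $n+|K|$ vectors, and they span $\mathbb{R}^S$. Indeed, otherwise some nonzero $y$ supported on $S$ is orthogonal to all of them, and then $x\pm\varepsilon y\in Q$ for small $\varepsilon>0$.

Suppose that no entry of $x$ equals $1$. By (3), every colour has at least two positive entries, so

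$$
2n\le|S|\le n+|K|. \tag{5}
$$

Hence $|K|\ge n$. On the other hand, with $J:=\{j\mid K_j\ne\emptyset\}$, we have

$$
n=\sum_{(c,j)\in S}x(c,j)\ \ge\ \sum_{j\in J}\ \sum_{c\in L(v_j)}x(c,j)\ \ge\ \sum_{j\in J}|K_j|=|K|. \tag{6}
$$

So $|K|=n$, and equality holds throughout (6). Equality in the first inequality means that every $(c,j)\in S$ satisfies $j\in J$ and $c\in L(v_j)$.

It follows that the restricted vectors belonging to the elements $v_j$, for $j\in J$, add up to the all-one vector of $\mathbb{R}^S$. The $n$ restricted vectors from (3) have the same sum. So our $n+|K|=2n$ vectors are linearly dependent. They therefore cannot span $\mathbb{R}^S$, which has dimension at least $2n$. This is a contradiction. $\square$

A nonempty polytope $Q$ of this kind need not contain an integer point. Take $t=2$, $|K_1|=|K_2|=3$ and $h\equiv 3$. Let $C$ be the disjoint union of three triples $X,Y,Z$, and give the elements of each $K_j$ the lists $X\cup Y$, $Y\cup Z$ and $Z\cup X$. Then $x\equiv\frac12$ lies in $Q$. An integer point would give a subset of $C$ meeting each of the three lists in exactly three colours, and such a subset would have size $9/2$. For this reason we fix only one colour at a time, and revise the system after each colour.

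Let $H$ be a graph and let $D$ be a loopless digraph on the same vertex set $V$. Arcs in both directions between two vertices are allowed. A *kernel* of $U\subseteq V$ is a set $I\subseteq U$ that is stable in $H$ and such that every vertex of $U\setminus I$ has an out-neighbour in $I$. We write $d^+_W(v)$ for the number of out-neighbours of $v$ in a set $W$, and put $d^+(v):=d^+_V(v)$.

**Theorem 1.** *Let $K_1,\ldots,K_t$ be pairwise disjoint, possibly empty, cliques of $H$, with union $K$. Suppose that every subset of $V$ that meets at most one of these cliques has a kernel. Let $\theta_1,\ldots,\theta_t$ be nonnegative numbers with sum $1$, and let $L$ assign finite lists to the vertices such that*

$$
\begin{aligned}
|L(v)|&\ge d^+(v)+1 &&\text{for } v\in V\setminus K,\\
\theta_j\,|L(v)|&\ge d^+(v)+1 &&\text{for } j\in[t],\ v\in K_j.
\end{aligned} \tag{7}
$$

*Then $H$ has a proper colouring from the lists $L$.*

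*Proof.* Let $W\subseteq V$ and let $C$ be a finite set of colours. Denote by $Q(W,C)$ the polytope $Q$ for the colour set $C$, the sets $K_j\cap W$, the lists $L(v)\cap C$ and the demands $h(v):=d^+_W(v)+1$. Call the pair $(W,C)$ *feasible* if

**(a)** $|L(v)\cap C|\ge d_W^+(v)+1$ for all $v\in W\setminus K$, and

**(b)** $Q(W,C)$ is nonempty.

If $W=V$ and $C$ is the union of all lists, then $(W,C)$ is feasible by (7), since we may take $x(c,j):=\theta_j$. So it suffices to show that for every feasible pair $(W,C)$, the graph $H[W]$ can be coloured from the lists $L(v)\cap C$. We use induction on $|C|$.

If $C=\emptyset$, then (a) and (b) force $W=\emptyset$, as all demands are positive. So assume that $C\ne\emptyset$.

We first check the hypothesis of Proposition 1. A kernel of a nonempty subset of $K_j$ consists of a single vertex, which is an out-neighbour of all other vertices of that subset. Starting with a nonempty set $K_j\cap W$, remove such a vertex repeatedly. The vertex $v_j$ that is removed last has all the other vertices of $K_j\cap W$ as out-neighbours. Hence $h(v_j)\ge|K_j\cap W|$.

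Now let $x$ be a vertex of $Q(W,C)$. By Proposition 1, there are $c\in C$ and $j\in[t]$ with $x(c,j)=1$. By (3), we have $x(c,i)=0$ for all $i\neq j$. Define

$$
U:=\{v\in W\mid c\in L(v)\text{ and } v\notin K\setminus K_j\}. \tag{8}
$$

This set meets none of the given cliques other than $K_j$, so it has a kernel $I$ (empty if $U$ is empty). Give colour $c$ to the vertices of $I$, and put $W':=W\setminus I$ and $C':=C\setminus\{c\}$.

We claim that $(W',C')$ is feasible, and that the restriction of $x$ to $C'\times[t]$ is a point of $Q(W',C')$. The equations (3) clearly remain valid. Every $v\in W'$ has one inequality to satisfy, either the one in (a) or the one in (4). Its right-hand side does not increase when $W$ is replaced by $W'$. There are three cases.

- If $c\notin L(v)$, then the left-hand side does not change.
- If $v\in K_i$ for some $i\ne j$, then the left-hand side does not change, because $x(c,i)=0$.
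- Otherwise $v\in U\setminus I$, and the left-hand side decreases by $1$. Since $v$ has an out-neighbour in $I$, the right-hand side decreases by at least $1$.

This proves the claim. By induction, $H[W']$ can be coloured from the lists $L(v)\cap C'$. Since $I$ is stable and $c\notin C'$, we obtain the required colouring of $H[W]$. $\square$

For $K=\emptyset$, Theorem 1 is the usual kernel lemma.

The proof is an algorithm with one round for each colour. A round consists of finding a vertex of $Q(W,C)$, which takes polynomial time (see [16]), and finding one kernel. So the colouring can be found in polynomial time whenever the kernels can. The order in which the colours are used depends on the lists, so the argument does not apply to the on-line version of list colouring.

## 3 Nearly bipartite multigraphs

As in Galvin's proof, our kernels will be stable matchings. We use the theorem of Gale and Shapley [5] in a form that allows parallel edges, and include the short proof.

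**Proposition 2.** *Let $B$ be a bipartite multigraph in which every vertex has a linear preference order on its incident edges. Then we can find in polynomial time a matching $M$ such that every edge $e\notin M$ has an end that is incident with an edge of $M$ and prefers that edge to $e$.*

*Proof.* Let $X$ and $Y$ be the sides of $B$. Call an edge *selected* if its end in $X$ prefers it to all other remaining edges. As long as two selected edges have a common end $y\in Y$, delete the one that $y$ likes less. When this process stops, the selected edges form a matching $M$.

An edge outside $M$ that was never deleted is beaten by an edge of $M$ at its end in $X$. A selected edge stays selected until it is deleted, and it is deleted only in favour of a better selected edge at its end in $Y$. Hence every deleted edge is beaten by an edge of $M$ at its end in $Y$. $\square$

We now come to the main result. Degrees are counted with multiplicities, and in statements about running time, parallel edges are listed separately in the input.

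**Theorem 2.** *Let $G$ be a multigraph with a vertex $u$ such that $G-u$ is bipartite. Suppose that every edge at $u$ has a list of at least $\deg(u)$ colours, and that every other edge has a list of at least $\chi'(G)$ colours. Then $G$ has a proper edge colouring from these lists, and one can be found in polynomial time. In particular, $\chi'_\ell(G)=\chi'(G)$.*

*Proof.* Write $G=(V,E)$ and $k:=\chi'(G)$. Let $F_1$ and $F_2$ be as in (1), and put $r:=|F_1|$ and $s:=|F_2|$, so that $r+s=\deg(u)\le k$.

Take a proper edge colouring $\varphi:E\to[k]$. The edges at $u$ have distinct colours, so after permuting the colours we may assume that

$$
\varphi(F_1)=\{k-r+1,\ldots,k\},\qquad \varphi(F_2)=\{1,\ldots,s\}. \tag{9}
$$

Split $u$ into a vertex $u_1$ incident with $F_1$ and a vertex $u_2$ incident with $F_2$. The result is a bipartite multigraph $G'$ with edge set $E$ and with sides $V_1\cup\{u_1\}$ and $V_2\cup\{u_2\}$. We equip $G'$ with Galvin's preferences: vertices on the first side prefer edges with smaller values of $\varphi$, and vertices on the second side prefer edges with larger values.

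Let $D$ be the digraph on $E$ that has an arc $(e,f)$ whenever $e$ and $f$ have a common end in $G'$ that prefers $f$ to $e$. Let $H$ be the line graph of $G$. We apply Theorem 1 to $H$ and $D$, with the cliques $K_1:=F_1$ and $K_2:=F_2$.

Suppose that $U\subseteq E$ meets at most one of $F_1$ and $F_2$. Then two edges of $U$ have a common end in $G$ if and only if they have one in $G'$. Apply Proposition 2 to the subgraph of $G'$ with edge set $U$. The resulting matching is therefore also a matching of $G$, and it is a kernel of $U$.

Next we bound the out-degrees. Let $e\in E$ and $i:=\varphi(e)$. The end of $e$ on the first side prefers at most $i-1$ edges to $e$, and the end on the second side prefers at most $k-i$ edges to $e$. If $e\in F_1$, then the first end is $u_1$, and by (9) it prefers exactly $i-(k-r+1)$ edges to $e$. If $e\in F_2$, then the second end is $u_2$, and it prefers exactly $s-i$ edges to $e$. Therefore

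$$
d^+(e)\le
\begin{cases}
(i-1)+(k-i)=k-1 & \text{if } e\notin F_1\cup F_2,\\
(i-k+r-1)+(k-i)=r-1 & \text{if } e\in F_1,\\
(i-1)+(s-i)=s-1 & \text{if } e\in F_2.
\end{cases} \tag{10}
$$

Put $\theta_1:=r/(r+s)$ and $\theta_2:=s/(r+s)$; if $r+s=0$, take $\theta_1=\theta_2=\frac12$. The lists at $u$ have size at least $r+s$, and the other lists have size at least $k$. So (10) implies (7), and Theorem 1 gives the required colouring.

The colouring $\varphi$ can be found in polynomial time [7, 15], and so can the kernels, by Proposition 2. This proves the statement on the running time. The last assertion follows from $\deg(u)\le\chi'(G)$. $\square$

## 4 Applications

We give three consequences of Theorem 2. The second uses the decomposition theorem of [7], and the third uses the shorter lists allowed at $u$.

### 4.1 A formula for the list chromatic index

Let $\Delta(G)$ be the maximum degree of $G$, and let $E[U]$ be the set of edges with both ends in $U$. By Edmonds' description of the matching polytope [3],

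$$
\chi'_f(G)=\max\Big\{\Delta(G),\ \max_{|U|\ge 3\text{ odd}}\frac{2\,|E[U]|}{|U|-1}\Big\}. \tag{11}
$$

Call $G$ *$(p,q)$-edge-choosable* if from any lists of size $p$ we can select $q$ colours for each edge, so that edges with a common end receive disjoint sets.

**Corollary 1.** *Let $G$ be a nearly bipartite multigraph and let $p,q$ be positive integers. Then $G$ is $(p,q)$-edge-choosable if and only if $p/q\ge\chi'_f(G)$. In particular, $\chi'_\ell(G)=\lceil\chi'_f(G)\rceil$.*

*Proof.* Necessity follows by taking equal lists. For sufficiency, replace every edge by $q$ parallel edges, each with the list of the original edge. The new multigraph is nearly bipartite and has fractional chromatic index $q\chi'_f(G)\le p$. By [4, 15] its chromatic index is at most $p$, so Theorem 2 applies. $\square$

This determines the list chromatic index of, for example, the complete tripartite graphs $K_{1,m,n}$ and the wheels with an even rim, with arbitrary edge multiplicities.

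The formula does not extend to graphs that become bipartite after deleting two vertices. The Petersen graph with one vertex removed is such a graph, and it has $\chi'_f=3$ and $\chi'=4$. Our proof does not decide whether $\chi'_\ell=\chi'$ holds throughout this larger class.

### 4.2 List decomposition into $b$-matchings

Let $G=(V,E)$ be a multigraph and let $b\in\mathbb{Z}^V$ be positive. Call $M\subseteq E$ a *$b$-matching* if every vertex $v$ is incident with at most $b(v)$ edges of $M$. Let $A$ be the $V\times E$ incidence matrix of $G$, and define

$$
P:=\text{conv.hull}(\{x\in\mathbb{Z}^E\mid x\ge\mathbf{0},\ Ax\le b\}). \tag{12}
$$

If $G$ is nearly bipartite, then the system in (12) is nearly totally unimodular, with the characteristic vector of $F_1$ as its distinguished row [7, Section 4.3]. So $P$ has the integer decomposition property. We use the following more precise statement, which is given by the proof of [7, Theorem 1].

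> If $k\ge1$ and $\mathbf{1}\in kP$, then $E$ can be partitioned into $k$ possibly empty $b$-matchings, each containing $q$ or $q+1$ edges of $F_1$, where $q:=\lfloor|F_1|/k\rfloor$.

The next theorem shows that the decomposition can be made to respect lists. Since parallel edges are allowed, the all-one vector represents an arbitrary nonnegative integer vector.

**Theorem 3.** *Let $G$ be nearly bipartite, let $b\in\mathbb{Z}^V$ be positive, and let $k$ be a positive integer. The following are equivalent:*

**(i)** *$\mathbf{1}\in kP$;*

**(ii)** *$E$ can be partitioned into $k$ possibly empty $b$-matchings;*

**(iii)** *for any lists of size $k$, the edges can be coloured from their lists so that every colour class is a $b$-matching.*

*Proof.* Taking equal lists shows that (iii) implies (ii), and (ii) clearly implies (i).

Assume (i), and let $M_1,\ldots,M_k$ be a partition as in the statement quoted above. We construct a nearly bipartite multigraph $G^*$ with edge set $E$, by splitting every vertex $v$ of $G$ into $b(v)$ copies in such a way that each $M_i$ becomes a matching.

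For $v\neq u$, attach the edges of $M_i$ at $v$ to distinct copies of $v$, for each $i$. All these copies are placed on the side of $v$. For the vertex $u$, note that $q\le b(u)$, and distinguish two cases.

If $q=b(u)$, then every $M_i$ contains $b(u)$ edges of $F_1$, and hence $F_2=\emptyset$. We split $u$ in the same way as the other vertices, and $G^*$ is bipartite.

If $q<b(u)$, then we take $q$ copies of $u$ on the side of $V_1$, take $b(u)-q-1$ copies on the side of $V_2$, and take one further copy $u^*$. For each $i$, attach $q$ edges of $M_i\cap F_1$ to the first $q$ copies, one to each. The other edges of $M_i$ at $u$ are attached as follows.

- If $|M_i\cap F_1|=q+1$, attach the remaining edge of $M_i\cap F_1$ to $u^*$. There are at most $b(u)-q-1$ edges in $M_i\cap F_2$, and we attach them to distinct copies on the side of $V_2$.
- If $|M_i\cap F_1|=q$, there are at most $b(u)-q$ edges in $M_i\cap F_2$. We attach them to distinct vertices among $u^*$ and the copies on the side of $V_2$.

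Then $G^*-u^*$ is bipartite.

In both cases $G^*$ is nearly bipartite and $\chi'(G^*)\le k$. By Theorem 2, it can be edge coloured from any lists of size $k$. Every matching of $G^*$ is a $b$-matching of $G$, so (iii) follows. $\square$

### 4.3 Multigraphs with many non-bipartite blocks

Because the lists at $u$ need only have size $\deg(u)$, Theorem 2 can be applied to one block at a time. This way of passing from blocks to the whole multigraph is due to Peterson and Woodall [13].

**Corollary 2.** *Let $G$ be a connected multigraph with a vertex $z$, and for each block $B$ let $z_B$ be the vertex of $B$ nearest to $z$. If $B-z_B$ is bipartite for every block $B$, then*

$$
\chi'_\ell(G)=\chi'(G)=\lceil\chi'_f(G)\rceil. \tag{13}
$$

*Proof.* Put $k:=\lceil\chi'_f(G)\rceil$. It suffices to colour $G$ from given lists of size $k$. We have $\Delta(G)\le k$. Every block $B$ is nearly bipartite, so $\chi'(B)=\lceil\chi'_f(B)\rceil\le k$.

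Colour the blocks in order of nondecreasing distance from $z$ to $z_B$. If another block $B'$ meets $B$ in a vertex $v\ne z_B$, then $z_{B'}=v$, and so $B'$ comes after $B$. Hence, when we reach $B$, the edges already coloured meet $B$ only in $z_B$. At most $k-\deg_B(z_B)$ of them are incident with $z_B$.

Delete the colours of these edges from the lists of the edges of $B$ at $z_B$. Those lists still have size at least $\deg_B(z_B)$, and the other lists in $B$ still have size $k$. Theorem 2, applied with $u:=z_B$, extends the colouring to $B$. $\square$

The multigraphs in Corollary 2 may contain arbitrarily many vertex-disjoint odd cycles. For instance, the hypothesis holds for every choice of $z$ when each block is either bipartite or a cycle with multiple edges.
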